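# Estimation of Gaussian Graphical Models with Unknown Dependent Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse Gaussian graphical model when the observations carry additive error whose covariance is unknown and not diagonal, and no replicates exist. For locally tree-like graphs, the problem is governed by two exponents. The error covariance is bounded on $\ell_p$, and $q$ measures how slowly the correlations of the signal decay along the graph. If $p\le q$, the graph on $d$ variables is recovered from $O(\log d)$ observations at any fixed error level. If $p>q$, identifiability fails. For $1\le p<q$, the minimax rate for the partial correlations is $(\log d/n)^{(q-p)/(q(2-p))}$. When $p<q$ and the error also has a sparse precision matrix, as in a problem posed by Byrd, Nghiem and McGee, both precision matrices are estimated in polynomial time at the error-free rate $\sqrt{\log d/n}$. Neither graph is known, and the edge weights need not be generic.

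## 1 Introduction

The zeros of a Gaussian precision matrix record which variables are conditionally independent. Measurement error destroys these zeros. In applications such as gene expression the errors may also be correlated, for instance between neighboring probes on a chip. The data then mix the network of interest with a second one created by the instrument.

When the error covariance is known or estimated from replicates, several corrections are available [4, 9, 13]. Work on unknown error has concentrated on independent coordinates. In that case trees can be recovered up to exchanges of leaves with their neighbors [12], and general graphs up to an equivalence class that leaves the edges within biconnected components undetermined [24]. Related results cover latent variables on graphs of large girth under correlation decay [2], a few latent factors [6], and a sparse residual covariance supported on the largest off-diagonal entries of the precision matrix [11].

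Byrd, Nghiem and McGee [4] close their paper by asking about error that is both unknown and dependent, and suggest imposing sparsity on both precision matrices. None of the results above covers this setting. Every entry of the observed covariance may be biased, and the bias may exceed the signal.

We determine when recovery is possible for locally tree-like graphs. The information lies in the many small correlations between distant variables. Weakly dependent error can corrupt any one of them, but it cannot imitate all of them if they decay slowly enough. We prove a sharp threshold and a minimax rate for error that is only assumed to be weakly dependent. We then show that sparsity of the error precision matrix restores the parametric rate. Fast decay of correlations, which helps in the usual theory [1, 2, 16], is here the obstruction.

Several tools are borrowed. Distant variables play the role of the lagged instruments of system identification [21]. We use least quantile regression [17], medians of ratio estimates [10], a variant of CLIME [5], greedy selection of sparse vectors [22], and a matching to label them [19]. The proofs use cutsets on trees [14] and unique-neighbor arguments [20].

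## 2 Contaminated Gaussian Graphical Models with Unknown Error

We observe $n$ independent copies of $w=x+u$, where $x\sim N_d(0,\Sigma_x)$ and $u\sim N_d(0,\Sigma_u)$ are independent. Thus $\Sigma_w=\Sigma_x+\Sigma_u$. Let $G$ be the graph of $\Omega_x=\Sigma_x^{-1}=(\omega_{ij})$, with neighborhoods $N(i)$ and $N[i]=N(i)\cup\{i\}$. Write $\rho_{ij}$ for the correlations of $x$. The matrix $K_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$ contains the partial correlations, up to sign.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. Put $\|A\|_{p\to p}=\sup_{v\ne0}\|Av\|_p/\|v\|_p$. The $m$th largest absolute entry of a vector $y$ is $|y|_{(m)}$. Fix $0<p\le2$ and $0<q<2$.

**Assumption 1.** The eigenvalues of $\Omega_x$ lie in $[1/B,B]$, the degrees of $G$ lie between $3$ and $k$, and $|\omega_{ij}|\ge\kappa$ on every edge.

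**Assumption 2.** The graph $G$ has girth at least $g$, and for all adjacent $i,j$,
$$\sum_{l\in N(j)\setminus\{i\}}|\rho_{jl}|^q\ge1.$$

**Assumption 3.** $\|\Sigma_u\|_{p\to p}\le R$.

A pair $(\Omega_x,\Sigma_u)$ satisfying all three is *admissible*. Positive constants $c,C$ depend only on $k,B,\kappa,p,q,R$ and on the fixed parameters $h,B_u,\gamma$ introduced later. They never depend on $d,n,g$.

By Lemma 1 below, every model of large girth satisfying Assumption 1 satisfies Assumption 2 for some $q>0$. For a $k$-regular graph with edge correlations $\pm\theta$, one can take $q=\log(k-1)/\log(1/\theta)$.

For $p<1$, Assumption 3 is the approximate sparsity of [3]. For $p=1$ it bounds the absolute row sums, and for $p=2$ it only bounds the eigenvalues. The error covariance may depend on $\Omega_x$, and $R$ may be any constant.

The basic obstacle comes from the Sherman–Morrison formula. For a vector $v$, a number $\delta>0$ and $y=\Sigma_xv$,
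$$\Sigma_x=(\Omega_x+\delta vv^T)^{-1}+\delta' yy^T,\qquad \delta'=\frac{\delta}{1+\delta v^Ty},\qquad \|yy^T\|_{p\to p}\le\|y\|_p\|y\|. \tag{1}$$
Take $v=e_i$. If a column of $\Sigma_x$ is bounded in $\ell_p$, then error satisfying Assumption 3 can exactly conceal a change of constant size in the partial correlations. This holds on any graph, so some long-range correlation is necessary.

## 3 The Distant-Instrument Algorithm

If $v$ is a column of $\Omega_x$, then $\Sigma_wv$ is a coordinate vector plus $\Sigma_uv$, and so it is bounded in $\ell_p$. Other sparse vectors, apart from combinations of a few columns, leave a slowly decaying tail. The distant-instrument (DI) algorithm exploits this contrast through the following steps, which are specified in Section 4.

- *Selection step:* find the sparse vectors with no such tail, and read off $G$.
- *Regression step:* estimate the coefficients of each variable on its neighbors.
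- *Averaging step:* refine the coefficients, using averages of distant variables as instruments.
- *Scale and error steps:* estimate $\Omega_x$, and then $\Omega_u=\Sigma_u^{-1}$ when it is sparse.

### 3.1 Variable Selection

**Theorem 1.**

(a) *Let $p\le q$, $g\ge C$ and $n\ge C\log d$. For every admissible pair, the selection step returns $G$ in $O(nd^2)$ operations with probability at least $1-d^{-2}$.*

(b) *Let $p>q$, and let $B$ and $1/\kappa$ be large enough in terms of $k,p,q$. For every $g$ and every $R>0$, there are two admissible pairs, in some dimension $d$, with the same $\Sigma_w$ and $\|K-K'\|_{\max}\ge c$. If $R$ is large enough in terms of $k,p,q$, their graphs can be taken edge-disjoint, with both error precision matrices having $k+1$ nonzero entries per column.*

The threshold also has a form for individual models. For adjacent $j,j'$, the *branch* $T_r(j,j')$ consists of the vertices at distance $1,\dots,r$ from $j$ whose shortest path from $j$ begins with the edge $jj'$. Define
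$$M_r=\min_{j,j'\text{ adjacent}}\ \sum_{l\in T_r(j,j')}|\rho_{jl}|^p.$$

**Proposition 1.** *Let Assumptions 1 and 3 hold, and let $G$ have girth at least $g\ge C$.*

(a) *There is a constant $M^*$ such that, if $M_r\ge M^*$, the conclusion of Theorem 1(a) holds for $g\ge C_r$ and $n\ge C_r\log d$. Here $C_r$ and the constant in the running time also depend on $r$.*

(b) *For every $1\le r\le cg$, there are $\Omega_x'$ with graph $G$ and $\Sigma_u'$ satisfying Assumption 3 such that*
$$\|K'-K\|_{\max}\ge cM_r^{-1/p},\qquad \|\Sigma_x'+\Sigma_u'-\Sigma_x\|_F\le Ce^{-cr}.$$

Thus divergence of the correlation sum on every branch permits recovery, while one branch with a bounded sum leaves a partial correlation nearly unidentified.

### 3.2 Consistency of the DI Algorithm

**Theorem 2.** *Let $p<q$, $n\ge C\log d$ and $g\ge C\log(n/\log d)$. Put*
$$\psi_n=\left(\frac{\log d}{n}\right)^{\frac{q-p}{q(2-p)}}.$$

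(a) *For every admissible pair, the following holds with probability at least $1-d^{-2}$. The regression step gives $\|\hat K-K\|_{\max}\le C(\log d/n)^{(q-p)/(2q)}$. If $p\ge1$, the averaging step gives $\|\hat K-K\|_{\max}\le C\psi_n$. Both run in polynomial time.*

(b) *Let $B$ and $1/\kappa$ be large enough in terms of $k,q$. Let $G$ be any bipartite $k$-regular graph on $d$ vertices with girth at least $g$. For every estimator, even one that knows $G$, some admissible pair with graph $G$ satisfies*
$$P(\|\hat K-K\|_{\max}\ge c\psi_n)\ge1/2.$$

Graphs as in (b) exist whenever $4$ divides $d$ and $g\le c\log d$: take bipartite double covers of the graphs of [8]. Hence, for $1\le p<q$, the minimax rate in the regime $C\log d\le n\le d^c$ is $\psi_n$, with no logarithmic gap.

### 3.3 Sparse Error Precision

**Theorem 3.** *Let $p<q$, $g\ge C$ and $n\ge C\log d$. Suppose the pair is admissible, and $\Omega_u$ has eigenvalues in $[1/B_u,B_u]$ and at most $h$ nonzero entries per column. With probability at least $1-d^{-2}$, the DI algorithm returns, in polynomial time, the graph $G$ and positive definite matrices with*
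$$\|\hat\Omega_x-\Omega_x\|+\|\hat\Omega_u-\Omega_u\|\le C\sqrt{\log d/n}.$$
*Moreover, $\Sigma_w$ determines both matrices within this class.*

This is the rate available when $x$ and $u$ are observed separately. Only constant girth is required. The graph of $\Omega_u$ may contain short cycles and may overlap $G$ in any way. By Theorem 1(b), the conclusion fails in general for $p>q$.

## 4 Computation for the DI Algorithm

Let $S=n^{-1}\sum_t w_tw_t^T$ and $\epsilon=C_0\sqrt{\log d/n}$. The tuning constants are fixed in the proofs.

### 4.1 Finding the Graph

Let $\tau$ be a small constant and $\kappa_0=\min(\kappa/B,B^{-2})$.

1. List all sets $J$ of size at most $k+1$ that are contained in $\{s:|S_{ls}|\ge2\tau\}$ for some $l$.
2. For each $J$, take a $\tau$-net of the unit vectors with support $J$ whose nonzero entries have size at least $\kappa_0$. Call a net point $v$ a *candidate* if
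$$\sum_l\big(|(Sv)_l|-C_1\tau\big)_+^p\le C_1. \tag{2}$$
3. Visit the candidates in order of increasing support size. Keep $v$ unless there are a previously kept $v'$ and indices $s\ne s'$ in both supports with $|v_sv'_{s'}-v_{s'}v'_s|\le B^{-4}/2$.
4. Label the kept vectors $v^{(1)},\dots,v^{(d)}$ so as to maximize $\prod_i|v^{(i)}_i|$. Report the support of $v^{(i)}$ as $N[i]$.

### 4.2 Estimating the Partial Correlations

Let $D$ be the diagonal of $\Omega_x$, and let $\beta=D^{-1}\Omega_x$ have rows $\beta_i^T$. An estimate $\hat\beta$ gives $\hat K_{ij}=\operatorname{sgn}(\hat\beta_{ij})|\hat\beta_{ij}\hat\beta_{ji}|^{1/2}$.

*Regression step.* Given an integer $m$, let $\hat\beta_i$ minimize $|Sv|_{(m+1)}$ over an $\epsilon$-net of
$$\{v:\ v_i=1,\ \operatorname{supp}v\subseteq N[i],\ \|v\|\le B^2\}.$$

*Instruments.* Put $\hat F=\hat\beta^{-1}$ and $r_m=\lceil C_2\log(2m)\rceil$. Let $\Pi(j,j')$ consist of the $m$ vertices $l\in T_{r_m}(j,j')$ with the largest $|\hat F_{lj}|$.

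*Averaging step.* Compute all of the above from half of the sample, and let $S'$ be the sample covariance of the other half. Fix $i$. For each $j\in N(i)$, choose $j'\in N(j)\setminus\{i\}$ and set
$$z_j=\frac1m\sum_{l\in\Pi(j,j')}\operatorname{sgn}(\hat F_{lj})e_l.$$
The new $\hat\beta_i$ is the vector $v$ supported on $N[i]$ with $v_i=1$ and $z_j^TS'v=0$ for all $j\in N(i)$.

Theorem 2 uses $m=\lceil\epsilon^{-p}\rceil$ for the regression and $m=\lceil\epsilon^{-2p/(2-p)}\rceil$ for the instruments.

### 4.3 Estimating $\Omega_x$ and $\Omega_u$

For Theorem 3, $m$ is a large constant. After selecting the graph, start from $\hat\Sigma_u=0$ and run $\lceil\log_2(1/\epsilon)\rceil+1$ cycles of the following steps.

1. Apply the regression step to $S^*=S-\hat\Sigma_u$, and choose the instruments.
2. *Scale step.* For each $j$, choose a neighbor $j'$ and let $1/\hat D_{jj}$ be the median of $S^*_{lj}/\hat F_{lj}$ over $l\in\Pi(j,j')$. Let $\hat\Omega_x$ be the symmetric part of $\hat D\hat\beta$.
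3. *Error step.* For each $j$, minimize $\|(S-\hat\Omega_x^{-1})v-e_j\|_\infty$ subject to $\|v\|_1\le B_u\sqrt h$. Keep the $h$ entries largest in absolute value as column $j$. Symmetrize by keeping, of each two opposite entries, the one smaller in absolute value. Call the result $\hat\Omega_u$, and set $\hat\Sigma_u=\hat\Omega_u^{-1}$.

## 5 Examples

### 5.1 Error Structures

If a symmetric matrix $P$ has at most $s$ nonzero entries per column, then
$$\|P\|_{p\to p}\le s^{1/p-1/2}\|P\|. \tag{3}$$
For $p\le1$ the left side is the largest $\ell_p$ norm of a column, so (3) is Hölder's inequality. For $1<p\le2$ it follows by Riesz–Thorin interpolation.

Let $\Omega_u$ have eigenvalues in $[1/B_u,B_u]$. The Chebyshev expansion of $1/t$ gives $\Sigma_u=\sum_rP_r$, where $P_r$ is a polynomial of degree $r$ in $\Omega_u$ and $\|P_r\|\le C\varrho^r$, with $\varrho=(B_u-1)/(B_u+1)$; compare [7]. Suppose balls of radius $r$ in the error graph have $O(\Lambda^r)$ vertices. By (3), Assumption 3 holds whenever
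$$\Lambda^{1/p-1/2}\varrho<1.$$

Thus every well-conditioned error field of bounded degree has some exponent $p<2$. A field on a lattice or a chain has every exponent $p>0$, whatever the labeling of its vertices. For such errors, Theorem 3 applies to *every* signal of large girth satisfying Assumption 1.

If the error is only known to have bounded absolute row sums, then $p=1$. On a regular graph the threshold is $(k-1)\theta=1$, and above it the minimax rate is $(\log d/n)^{1-1/q}$.

### 5.2 Graphs with Short Cycles

Expansion can replace girth, at the price of a threshold that is no longer sharp. A *private neighbor* of a set $Y$ is a vertex outside $Y$ adjacent to exactly one vertex of $Y$.

**Theorem 4.** *Replace Assumption 2 by the condition that, for some $\gamma>0$, every set $Y$ with $2\le|Y|\le g$ has at least $k+1+\gamma|Y|$ private neighbors. Put*
$$q_0=\frac{\log(1+\gamma/(k+1))}{\log(kB/\kappa)}.$$
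*If $p<q_0/2$, $g\ge C$ and $n\ge C\log d$, then $G$ can be recovered in polynomial time with probability at least $1-d^{-2}$. If $\Omega_u$ is as in Theorem 3, the conclusions of that theorem hold for a modified algorithm.*

This covers random $k$-regular graphs with $k\ge6$. With probability tending to one, no vertex set of bounded size in such a graph spans more edges than it has vertices [23]. Let $U$ be the set of non-private neighbors of $Y$ outside $Y$. Counting edges gives
$$e(Y)+e(Y,U)\le|Y|+|U|\le|Y|+e(Y,U)/2.$$
Hence $Y$ has at least $(k-2)|Y|$ private neighbors, and $\gamma=1/2$ works.

## 6 Conclusion

On locally tree-like graphs, unknown dependent error can be corrected without replicates when its correlations are more summable than those of the signal. The threshold is sharp, and for $1\le p<q$ so is the rate. A sparse error precision matrix removes the loss in rate altogether.

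The constants deteriorate quickly with the degree, and the tuning uses the parameters of the class. We have not determined the minimax rate for $p<1$ or $p=q$, or the sharp threshold for graphs with short cycles. For two sparse fields with $p>q$, our counterexample exchanges signal and error, so it does not rule out recovering them as an unordered pair.

## 7 Appendix

Write $\Sigma=\Sigma_x$ and $\Omega=\Omega_x$. Applying Assumption 3 to an eigenvector gives $\|\Sigma_u\|\le R$. By Bernstein's inequality, for large $C_0$ and fixed vectors $a,b$,
$$|a^T(S-\Sigma_w)b|\le\epsilon\|a\|\|b\| \tag{4}$$
with probability at least $1-d^{-6}$. The same holds for half samples. We work on the event $\|S-\Sigma_w\|_{\max}\le\epsilon$. Except for the averaging step, the upper bounds are deterministic on this event.

### 7.1 Correlations Along a Branch

Put $L=\lfloor g/5\rfloor$. Let $\pi_{jl}$ be the product of the absolute edge correlations along the shortest path from $j$ to $l$.

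**Lemma 1.** *Let Assumption 1 hold, with girth at least $g\ge C$. There is $c_0>0$ such that the following hold whenever $j,l$ are at distance $r\le c_0g$.*

(a) *Every edge $st$ has $c\le|\rho_{st}|\le1-B^{-2}$, and $\pi_{jl}/2\le|\rho_{jl}|\le2\pi_{jl}$.*

(b) *If $l\in T_L(j,j')$ and $v$ vanishes on $T_L(j,j')$, then*
$$(\Sigma v)_l=\Sigma_{lj}\big\{(\Sigma v)_j/\Sigma_{jj}+O(e^{-cg}\|v\|)\big\}.$$

(c) *Let $\Omega'$, not necessarily symmetric, vanish wherever $\Omega$ does. If $\|\Omega'-\Omega\|_{\max}\le\delta$ and $(r+1)\delta\le c$, then $\Sigma'=(\Omega')^{-1}$ satisfies $\Sigma'_{lj}=\Sigma_{lj}\{1+O((r+1)\delta)\}$.*

*Proof.* The ball of radius $L$ about $j$ induces a tree. Let $\tilde\Sigma$ and $\tilde\Sigma'$ be the inverses of the corresponding principal submatrices of $\Omega$ and $\Omega'$, padded with zeros.

Both $I-\Omega/B$ and $I-\Omega'/B$ have norm at most $\zeta=1-B^{-2}/2$. Let $s$ be within distance $L/2$ of $j$. In the series $\Sigma e_s=B^{-1}\sum_t(I-\Omega/B)^te_s$, the terms with $t\le L/2$ are unchanged by restriction to the ball. The same is true for $\Sigma'$, so
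$$\|(\Sigma-\tilde\Sigma)e_s\|+\|(\Sigma'-\tilde\Sigma')e_s\|\le C\xi,\qquad \xi=\zeta^{L/2}. \tag{5}$$

Deleting a vertex $t$ from the tree leaves a block diagonal matrix, whose padded inverse is $\tilde\Sigma-\tilde\Sigma e_te_t^T\tilde\Sigma/\tilde\Sigma_{tt}$. Hence
$$\tilde\Sigma_{ss'}=\tilde\Sigma_{st}\tilde\Sigma_{ts'}/\tilde\Sigma_{tt}\quad\text{if $t$ lies on the path from $s$ to $s'$}, \tag{6}$$
and likewise for $\tilde\Sigma'$.

For $s\in N(j)$, the equation $(\Omega\tilde\Sigma)_{js}=0$ and (6) give $\kappa/B\le|\omega_{js}|\tilde\Sigma_{ss}\le C|\tilde\Sigma_{js}|$. By (5), $|\rho_{js}|\ge c$, and $j$ was arbitrary. The upper bound on edge correlations holds because the correlation matrix has smallest eigenvalue at least $B^{-2}$. Now (5) and (6) give
$$|\rho_{jl}|=\pi_{jl}\{1+O(r\xi)\}+O(\xi).$$
Choose $c_0\le1/20$ so small that $\pi_{jl}\ge c^r\ge\xi^{1/2}$. This proves (a).

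By (6), the formula in (b) is exact for $\tilde\Sigma$. Returning to $\Sigma$ costs $C\xi\|v\|\le C\xi^{1/2}|\Sigma_{lj}|\|v\|$, which proves (b).

For (c), equation (6) writes $\tilde\Sigma_{lj}$ as a product of at most $2r+1$ edge entries, diagonal entries and their reciprocals. Each factor changes by a relative amount $O(\delta)$ in passing to $\tilde\Sigma'$. So (c) holds with tildes. Finally,
$$\Sigma'_{lj}-\Sigma_{lj}=(\Sigma e_l)^T(\Omega-\Omega')\Sigma'e_j,$$
and the same identity holds with tildes. By (5), the two right sides differ by $O(\delta\xi)=O(\delta|\Sigma_{lj}|)$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $g\ge C\log(2m)$.*

(a) *Each branch $T_{r_m}(j,j')$ contains $m$ vertices $l$ with $|\Sigma_{lj}|\ge cm^{-1/q}$.*

(b) *If $v$ is supported on $N(i)$, then $|\Sigma v|_{(m)}\ge cm^{-1/q}\|v\|$.*

(c) *Let $\hat\beta$ vanish wherever $\beta$ does, with $\|\hat\beta-\beta\|_{\max}\le\delta$ and $\delta\log(2m)\le c$. Then every $l\in\Pi(j,j')$ satisfies*
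$$|\Sigma_{lj}|\ge cm^{-1/q},\qquad \hat F_{lj}=\omega_{jj}\Sigma_{lj}\{1+O(\delta\log(2m))\}.$$

*Proof.* (a) Put $t=|\rho_{jj'}|m^{-1/q}$. Start from the set $\{j'\}$, and repeatedly replace any member $l$ with $\pi_{jl}>t$ by its children in the branch. By Assumption 2, the sum of $\pi_{jl}^q$ over the set never decreases. By Lemma 1(a), the process stops within depth $r_m$ if $C_2$ is large, and every final member has $ct\le\pi_{jl}\le t$. The final set therefore has at least $|\rho_{jj'}|^q/t^q=m$ members. Lemma 1(a) converts the bound on $\pi_{jl}$ into one on $|\Sigma_{lj}|$.

(b) Since $v^T\Sigma v\ge\|v\|^2/B$, some $j\in N(i)$ has $|(\Sigma v)_j|\ge c\|v\|$. A branch $T_L(j,j')$ with $j'\ne i$ avoids $N[i]$. Apply part (a) and Lemma 1(b) to this branch.

(c) Apply Lemma 1(c) with $\Omega'=D\hat\beta$, so that $\hat F=\Sigma'D$. The formula for $\hat F_{lj}$ then holds on all of $T_{r_m}(j,j')$. Together with (a), it gives the lower bound for the $m$ selected vertices. ∎

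### 7.2 Proofs of the Upper Bounds

**Proof of Proposition 1(a) and Theorem 1(a).** Under Assumption 2, the sum of $\pi_{jl}^q$ over each level of a branch is at least $|\rho_{jj'}|^q$. If $p\le q$, it follows that $M_r\ge cr$ for $r\le c_0g$. So it suffices to prove the proposition.

We choose, in this order, $C_1$, a small $\lambda$, and $M^*$. Given $r$, we then take $\tau$ small, $g$ large, and $n/\log d$ so large that $\epsilon\le\tau$. Put $a_i=\Omega e_i/\|\Omega e_i\|$. Its nonzero entries have size at least $\kappa_0$.

*Each vertex yields a candidate.* By Lemma 1(a), $|\Sigma_{ls}|\ge c_1|\rho_{il}|$ for $s\in N[i]$ and $l$ within distance $r$ of $i$. The sum of $|\rho_{il}|^p$ over these $l$ is at least $M^*$, whereas
$$\sum_l\max_{s\in N[i]}|(\Sigma_u)_{ls}|^p\le(k+1)R^p.$$
For large $M^*$, some such $l$ therefore has $|(\Sigma_u)_{ls}|\le c_1|\rho_{il}|/2$ for all $s\in N[i]$. Then $|S_{ls}|\ge c^{r+1}-\tau\ge2\tau$, so $N[i]$ is listed.

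Let $v$ be a net point with support $N[i]$ within distance $\tau$ of $a_i$. The vector $Sv$ is within $C\tau$, entrywise, of $e_i/\|\Omega e_i\|+\Sigma_uv$, which has bounded $\ell_p$ norm. Thus (2) holds with a constant $C_1$ independent of $\tau$ and $M^*$.

*Each candidate has few large coefficients.* Let $v$ be a candidate with support $J$, and put $y=\Sigma v$. By (2) and Assumption 3,
$$\sum_l(|y_l|-C\tau)_+^p\le C. \tag{7}$$
Put $k_0=\binom{k+1}{3}$ and $\mu=\lambda^{k_0+2}$. Suppose that $|y_j|>\mu$ and that some branch $T_L(j,j')$ avoids $J$. Lemma 1 gives $|y_l|\ge c\mu|\rho_{jl}|\ge2C\tau$ on $T_r(j,j')$. Then (7) gives $(c\mu)^pM^*\le C$, which is false for large $M^*$.

So if $|y_j|>\mu$, three different branches at $j$ meet $J$. Choose a point of $J$ in each. The paths joining these points through $j$ have length at most $2L<g/2$. They are therefore the unique shortest paths, and the triple determines $j$. Hence at most $k_0$ entries of $y$ exceed $\mu$ in absolute value.

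*Classification of candidates.* For some $t\in\{\lambda,\dots,\lambda^{k_0+1}\}$, no $|y_j|$ lies in $(\lambda t,t]$. Let $Y=\{j:|y_j|>t\}$, and let $y_Y$ be $y$ with its other entries set to zero. Then $|Y|\le k_0$ and
$$\|v-\Omega y_Y\|_\infty\le(k+1)B\lambda t. \tag{8}$$
For small $\lambda$, we obtain three facts.

- $J$ lies in the union of the sets $N[j]$, $j\in Y$, because the nonzero entries of $v$ have size at least $\kappa_0$.
- Every private neighbor $s$ of $Y$ lies in $J$, because $|v_s|\ge\kappa t-(k+1)B\lambda t>0$.
- $J$ meets $Y$, because otherwise $1/B\le v^Ty\le\sqrt{k+1}\,\lambda^2$.

If $Y=\{i\}$, then $J=N[i]$ and $v$ is within $C\lambda$ of $\pm a_i$. Call such a candidate *simple for $i$*.

Suppose instead that $|Y|\ge2$. The edges meeting $Y$ form a forest, since there are fewer than $g$ of them. Delete the private neighbors from this forest. At least two remaining vertices have degree at most one, and they must belong to $Y$. For each of them, all but at most one of its neighbors in $G$ are private. If $j$ is one of the two, then
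$$|J|\ge(|N(j)|-1)+2+1>|N[j]|.$$
Also, on two private neighbors adjacent to $j$, (8) shows that $v$ is within $C\lambda$ of a bounded multiple of $a_j$. So $v$ has a $2\times2$ minor of size $O(\lambda)$ with any candidate that is simple for $j$.

*Pruning.* Two simple candidates for the same vertex have minors of size $O(\lambda)$. Simple candidates for $i\ne j$ share two indices only if $i,j$ are adjacent, and these indices are then $i,j$. Their minor has size at least $B^{-4}-C\lambda$, since $\omega_{ii}\omega_{jj}-\omega_{ij}^2\ge B^{-2}$.

We now use induction along the visiting order. Every non-simple candidate is rejected by a simple one of smaller support, and the first simple candidate for each vertex is kept. Hence step 3 keeps exactly one simple candidate per vertex and nothing else.

*Labeling.* Suppose the candidate for $i$ receives label $\sigma(i)$. Relative to the correct labeling, the objective is multiplied by at most
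$$\prod_{\sigma(i)\ne i}(1+C\lambda)\frac{|\omega_{i\sigma(i)}|}{\omega_{ii}}=\prod_{\sigma(i)\ne i}(1+C\lambda)|K_{i\sigma(i)}|.$$
Since $|K_{ij}|\le1-B^{-2}$ for $i\ne j$, this is less than one unless $\sigma$ is the identity.

*Cost.* The rows of $\Sigma_w$ have bounded Euclidean norm, so each row of $S$ has $O(\tau^{-2})$ entries of size at least $2\tau$. There are thus $O(d)$ net points, and steps 1–3 cost $O(d^2)$. Step 4 is a weighted bipartite matching with $O(d)$ edges, which costs $O(d^2\log d)$. Forming $S$ costs $O(nd^2)$. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $g\ge C\log(2m)$. Suppose $S^*=\Sigma+H+E$, where $\|H\|_{p\to p}\le R'$ and $\|E\|_{\max}\le\epsilon$. Put*
$$\delta=m^{1/q}(R'm^{-1/p}+\epsilon).$$
*The regression step applied to $S^*$ gives $\|\hat\beta-\beta\|_{\max}\le C\delta$. If $\delta\log(2m)\le c$, the scale step gives $\|\hat\Omega_x-\Omega\|\le C\delta\log(2m)$. The constants do not depend on $m$ or $R'$.*

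*Proof.* Put $\Delta=R'm^{-1/p}+\epsilon$. Every $v$ in the search set has $|(H+E)v|_{(m)}\le C\Delta$. Since $\Sigma\beta_i=e_i/\omega_{ii}$, the net point nearest $\beta_i$ has objective at most $C\Delta$, and so does $\hat\beta_i$. From
$$\Sigma(\hat\beta_i-\beta_i)=S^*\hat\beta_i-(H+E)\hat\beta_i-e_i/\omega_{ii}$$
we obtain $|\Sigma(\hat\beta_i-\beta_i)|_{(2m+1)}\le C\Delta$. The vector $\hat\beta_i-\beta_i$ is supported on $N(i)$, so Lemma 2(b) gives the first claim.

More than half of the vertices $l\in\Pi(j,j')$ have $|H_{lj}|\le R'(4/m)^{1/p}$. For these, Lemma 2(c) gives $|S^*_{lj}-\Sigma_{lj}|\le C\delta|\Sigma_{lj}|$ and
$$S^*_{lj}/\hat F_{lj}=\omega_{jj}^{-1}\{1+O(\delta\log(2m))\}.$$
The median obeys the same bound. The second claim follows because $\hat\Omega_x-\Omega$ is symmetric with at most $k+1$ nonzero entries per column. ∎

**Proof of Theorem 2(a).** The graph is recovered by Theorem 1. Lemma 3 with $m=\lceil\epsilon^{-p}\rceil$ gives $\|\hat\beta-\beta\|_{\max}\le C\epsilon^{1-p/q}$. Since $|\beta_{ij}|\ge\kappa/B$ on edges, the same bound holds for $\hat K$. The nets have $O(\epsilon^{-k})$ points, so the time is polynomial.

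Now let $p\ge1$ and $m=\lceil\epsilon^{-2p/(2-p)}\rceil$. Lemma 2(c) applies because $\epsilon^{1-p/q}\log(2m)$ is small. In particular, $\hat F_{lj}$ has the sign of $\Sigma_{lj}$ for every instrument.

The vectors $z_j$ vanish at $i$, so $z_j^T\Sigma\beta_i=0$. For $v$ supported on $N(i)$, Lemma 1(b) gives
$$z_j^T\Sigma v=t_j\big\{(\Sigma v)_j/\Sigma_{jj}+O(e^{-cg}\|v\|)\big\},\qquad t_j=\frac1m\sum_{l\in\Pi(j,j')}|\Sigma_{lj}|\ge cm^{-1/q}.$$
Some $j\in N(i)$ has $|(\Sigma v)_j|\ge c\|v\|$. Hence the square matrix $(z_j^T\Sigma e_s)_{j,s\in N(i)}$ has smallest singular value at least $cm^{-1/q}$.

Condition on the first half of the sample. Hölder's inequality, (4) and a union bound give, for all $i$, $j\in N(i)$ and $s\in N[i]$,
$$|z_j^T(S'-\Sigma)e_s|\le Rm^{-1/p}+\epsilon m^{-1/2}\le Cm^{-1/p}.$$
Since $p<q$ and $m$ is large, the perturbed linear system is invertible. Its solution is within $Cm^{1/q-1/p}\le C\psi_n$ of $\beta_i$. ∎

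**Proof of Theorem 3.** Let $H_t=\Sigma_u-\hat\Sigma_u$ after $t$ cycles, and put $R_t=\|H_t\|_{p\to p}$. Thus $R_0\le R$. Define
$$\eta_t=\log(2m)\,m^{1/q}(R_tm^{-1/p}+\epsilon).$$
As long as $R_t\le R$, we can make $\eta_t$ as small as needed by taking first $m$ large and then $\epsilon$ small. Below, $C$ does not depend on $m$.

In the next cycle, Lemma 3 gives $\|\hat\Omega_x-\Omega\|\le C\eta_t$. Therefore
$$\|S-\hat\Omega_x^{-1}-\Sigma_u\|_{\max}\le C\eta_t.$$
In the error step, $\Omega_ue_j$ is feasible and has objective at most $C\eta_t$. So the minimizer $v$ satisfies $\|\Sigma_uv-e_j\|_\infty\le C\eta_t$. Multiplying by $\Omega_u$ gives $\|v-\Omega_ue_j\|_\infty\le C\eta_t$.

Truncation preserves this bound up to a constant. Indeed, if a position in the true support is dropped, then a position outside it is kept, so the dropped entry is $O(\eta_t)$. Symmetrization also preserves the bound.

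The matrix $Q=\hat\Omega_u-\Omega_u$ is symmetric with at most $2h$ nonzero entries per column. By (3), $\|Q\|+\|Q\|_{p\to p}\le C\eta_t$. In particular, both estimates are positive definite. The identity
$$H_{t+1}=\Sigma_uQ(\Sigma_u-H_{t+1})$$
gives $R_{t+1}\le C\eta_t(R+R_{t+1})$, and hence
$$R_{t+1}\le C\eta_t=C\log(2m)\,m^{1/q-1/p}R_t+C\log(2m)\,m^{1/q}\epsilon.$$

Fix $m$ so large that the coefficient of $R_t$ is at most $1/2$. Then $R_{t+1}\le R_t/2+C'\epsilon$, which also maintains $R_t\le R$ for small $\epsilon$. After $\lceil\log_2(1/\epsilon)\rceil$ cycles we have $R_t=O(\epsilon)$, so the last cycle has error $O(\epsilon)$.

For identifiability, apply this deterministic argument with $S=\Sigma_w$ and let $\epsilon\to0$. ∎

**Proof of Theorem 4.** Let $v$ have at most $k+1$ nonzero entries, and put $y=\Sigma v$. Let $Y$ index the $m$ largest absolute entries of $y$, where $2\le m\le g$. At least $\gamma m$ private neighbors $s$ of $Y$ have $(\Omega y)_s=0$. For each of them, some $t\in N[s]\setminus Y$ has $|y_t|\ge\kappa|y|_{(m)}/(kB)$. Each $t$ arises at most $k+1$ times. Thus
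$$|y|_{(\lceil(1+\gamma/(k+1))m\rceil)}\ge\frac{\kappa}{kB}|y|_{(m)}.$$
Iterating from $m=2$ gives
$$|y|_{(m)}\ge cm^{-1/q_0}|y|_{(2)},\qquad m\le g. \tag{9}$$

In the selection step, list all sets of size at most $k+1$. Each vertex yields a candidate, as before. By (7) and (9), every candidate has $|y|_{(2)}\le Cm^{1/q_0}(m^{-1/p}+\tau)$. This is at most $\lambda$ for large $m$ and small $\tau$. Then $\|v-y_i\Omega e_i\|_\infty\le C\lambda$ for some $i$, so the candidate is simple.

Distinct vertices have distinct closed neighborhoods, since every pair has private neighbors. We therefore keep one candidate per support and label them as before. This recovers $G$.

Next, let $v$ be supported on $N(i)$, or let $v=e_i$. Let $j$ index the largest absolute entry of $y=\Sigma v$. Some $s\in N[j]$ has $v_s=0$. This is clear for $v=e_i$. In the other case, its failure would give $N[j]\subseteq N(i)$, leaving $\{i,j\}$ with fewer than $k$ private neighbors. The equation $(\Omega y)_s=0$ now gives
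$$|y|_{(2)}\ge c|y_j|\ge c\|v\|.$$
With (9), this proves Lemma 2(b) with $q=q_0$, and it shows that $|\Sigma e_i|_{(m)}\ge cm^{-1/q_0}$.

As instruments for $j$, use the positions of the $m$ largest absolute entries of $\hat Fe_j$. Since $\|\hat F-\Sigma D\|\le C\delta$, Lemma 2(c) and Lemma 3 hold with $m^{1/q_0}$ in place of $\log(2m)$, provided $2m+1\le g$. The contraction coefficient in the proof of Theorem 3 becomes $Cm^{2/q_0-1/p}$. It tends to zero because $p<q_0/2$, and the rest of that proof is unchanged. ∎

### 7.3 Proofs of the Lower Bounds

**Proof of Proposition 1(b).** Let $T_r(j,j')$ attain $M_r$. Put $v=e_{j'}-(\Sigma_{jj'}/\Sigma_{jj})e_j$ and $y=\Sigma v$. Then $y$ is column $j'$ of the padded inverse of $\Omega$ with vertex $j$ deleted. The terms of degree less than $r$ in its Neumann series are supported on $T_r(j,j')$.

The restriction $y^\circ$ of $y$ to this branch therefore satisfies $\|y-y^\circ\|\le Ce^{-cr}$. By Lemma 1(a), $|y_l|\le C|\rho_{jl}|$ on the branch, so $\|y^\circ\|_p\le CM_r^{1/p}$.

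Take $\delta=cM_r^{-1/p}$, which is small because $M_r$ is bounded below. Set $\Omega_x'=\Omega+\delta vv^T$ and $\Sigma_u'=\delta'y^\circ(y^\circ)^T$. The graph is unchanged, and (1) gives Assumption 3 and the Frobenius bound. For $l\in N(j')\setminus\{j\}$, the entry $K_{j'l}$ is multiplied by $(1+\delta/\omega_{j'j'})^{-1/2}$. It therefore changes by at least $c\delta$. ∎

The remaining proofs share a construction. Let $G$ be bipartite and $k$-regular with large girth at least $g$, and put $b=k-1$. Marcus, Spielman and Srivastava [15] prove that every $k$-regular graph has a signed adjacency matrix $A$ with largest eigenvalue at most $2\sqrt b$. Since $G$ is bipartite, $\|A\|\le2\sqrt b$. For $\theta\sqrt b$ bounded away from $0$ and $1$, and less than $1$, set
$$\Omega=(1+b\theta^2)I-\theta A.$$
Its eigenvalues lie between $(1-\theta\sqrt b)^2$ and $(1+\theta\sqrt b)^2$.

For $1\le r\le L$, define a vector $y^{i,r}$ as follows. At a vertex at distance $t\le r$ from $i$, it equals $\theta^t/(1-\theta^2)$ times the product of the signs along the path. Elsewhere it is zero. Direct substitution shows that $\Omega y^{i,r}-e_i$ is supported at distances $r$ and $r+1$, with entries $O(\theta^r)$. Hence
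$$\|\Sigma e_i-y^{i,r}\|\le C(\theta\sqrt b)^r. \tag{10}$$

Put $\Omega_i=\Omega+\delta e_ie_i^T$ and $\delta_i=\delta/(1+\delta\Sigma_{ii})$. By (10) with $r=L$, the absolute edge correlations of $\Omega_i^{-1}$ are
$$\theta+O(\delta+e^{-cg}). \tag{11}$$
On the edges at $i$, the partial correlations of $\Omega_i$ differ from those of $\Omega$ by at least $c\delta$. Elsewhere they agree. Thus the partial correlations of $\Omega,\Omega_1,\dots,\Omega_d$ are pairwise $c\delta$-separated in the max norm.

**Proof of Theorem 1(b).** We may increase $g$. Fix $\theta\in(b^{-1/q},b^{-1/p})$. By (11), Assumptions 1 and 2 hold for $\Omega$ and for $\Omega_i$ when $\delta$ is a small constant.

The generating function of the Chebyshev polynomials $U_r$ of the second kind gives
$$\Sigma=\sum_{r\ge0}(\theta\sqrt b)^r\,U_r\!\left(\frac{A}{2\sqrt b}\right).$$
The $r$th term has norm at most $(r+1)(\theta\sqrt b)^r$ and at most $3b^r$ nonzero entries per column. By (3), its $p\to p$ norm is at most $C(r+1)(\theta b^{1/p})^r$. Summing these bounds, or their $p$th powers if $p<1$, gives $\|\Sigma\|_{p\to p}\le C$.

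By (1), the pairs $(\Omega,0)$ and $(\Omega_i,\delta_i\Sigma e_ie_i^T\Sigma)$ have the same $\Sigma_w$. Both are admissible for a sufficiently small constant $\delta$. This proves the first claim.

Two graphs of maximum degree $k$ on $d>2k^2$ vertices can be relabeled to have no common edge [18]. Let $\Omega'$ be such a relabeling of $\Omega$, with inverse $\Sigma'$. If $R\ge\|\Sigma\|_{p\to p}$, the pairs $(\Omega,\Sigma')$ and $(\Omega',\Sigma)$ prove the second claim. ∎

**Proof of Theorem 2(b).** Choose
$$m=\left(\frac{n}{\log d}\right)^{p/(2-p)},\qquad r=\lceil\log_bm\rceil,\qquad \theta=b^{-1/q}\left(1+\frac1r\right),\qquad \delta=c_2m^{1/q-1/p},$$
where $c_2$ is small. Then $\delta=c_2\psi_n$ and $\theta^r\asymp m^{-1/q}$.

The hypotheses ensure that $r$ is large and $r\le L$. Since $q<2$, the quantity $\theta\sqrt b$ stays below a constant less than one. Both error terms in (11) are exponentially small in $r$, so all absolute edge correlations exceed $b^{-1/q}$. Each $\Omega_i$ therefore satisfies Assumptions 1 and 2.

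Pair $\Omega_i$ with $\Sigma_{u,i}=\delta_iy^{i,r}(y^{i,r})^T$. Because $p<q$, summing a geometric series gives
$$\|y^{i,r}\|_p\le C(\theta b^{1/p})^r\le Cm^{1/p-1/q}.$$
Also $\|y^{i,r}\|\le C$. By (1), $\|\Sigma_{u,i}\|_{p\to p}\le Cc_2\le R$, so the pair is admissible.

Equations (1) and (10) give
$$\|\Omega_i^{-1}+\Sigma_{u,i}-\Sigma\|_F\le C\delta m^{1/2-1/q}=Cc_2\sqrt{\log d/n}.$$
These observed covariances are uniformly well conditioned. Hence the law of the sample under each of the $d$ pairs has Kullback–Leibler divergence at most $Cc_2^2\log d\le\frac14\log d$ from $N_d(0,\Sigma)^{\otimes n}$.

By Fano's inequality, every test among these $d$ hypotheses errs with probability at least $1/2$ under one of them. Their partial correlations are $c\delta$-separated, which proves the bound. ∎
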